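# Context Effects in Selecting Computations: Bounds and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent choosing among independent alternatives, or arms, can pay for computations that inform the choice. Hay, Russell, Tolpin and Shimony (2012) showed that the best computation can depend on the *context*, the known utility of one further alternative. In their example it changes once as the context increases. They also proved that the contexts in which it pays to compute at all form an interval. We show that no comparable restriction holds for the choice of computation.

Under Bernoulli sampling with small cost $c$, the optimal choice between two arms with three-point priors, depending on $c$, can change $\Omega(c^{-1/2})$ times. With suitable finitely supported priors and small enough cost, any finite sequence of arms occurs as the optimal choices at increasing contexts. For $k\ge5$ arms with at most two computations each and at most $m\ge5$ outcomes per computation, the choice can change $2(m-2)^{k-5}$ times, although one computation per arm permits only one change. Upper bounds show that this exponent is optimal up to a constant factor when $m\ge k\ge6$, and that the two-arm count is optimal up to a constant factor given its margin and range of contexts.

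## 1 Introduction

An agent that simulates its options before acting must decide which simulation to run next, and when to stop. In the decision-theoretic account of this problem (Russell and Wefald, 1991), each computation has a cost, and its benefit is a better final choice. The resulting decision process is usually too large to solve directly, so one looks for structure in its optimal policies. In this paper we ask how the optimal computation can vary with the simplest parameter of the problem, the utility $\lambda$ of an alternative whose value is already known.

Consider a game-playing program with two uncertain moves and a third move of known value $\lambda$. If $\lambda$ is high, simulations serve to find something better. If it is low, they serve to compare the two uncertain moves. One might therefore expect a few regimes, each with its own preferred move to simulate, separated by thresholds in $\lambda$.

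Earlier results are consistent with this picture. In discounted bandit problems (Gittins, 1979), and in search where an alternative must be inspected before it is chosen (Weitzman, 1979), the arms are ranked by indices that do not involve $\lambda$. Hay et al. (2012) showed that selection problems are different. In their Example 4, raising $\lambda$ moves the optimal computation from one arm to another, which we call a *reversal*. Their Theorem 12 then limits the effect of $\lambda$ on stopping: the values at which the optimal policy computes form an interval. A comment left in the arXiv source of their paper asks whether the choice of computation can change arbitrarily often.

A separate line of work treats the case of one computation per arm, known as Pandora's problem with nonobligatory inspection (Guha et al., 2008; Doval, 2018). Its optimal policies have a simple two-phase form (Fu et al., 2023; Beyhaghi and Cai, 2023), although finding them is NP-hard (Fu et al., 2023). Ke and Villas-Boas (2019) study two alternatives with two-point priors and Brownian signals, and also find that the outside option affects which one to examine. Chawla et al. (2026) give approximation algorithms for richer inspection processes. We know of no earlier construction with an unbounded number of reversals.

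Section 2 gives two upper bounds on the number of reversals, and derives from the two-phase structure that one computation per arm allows at most one. Section 3 answers the question above within Bernoulli sampling: two arms suffice for arbitrarily many reversals, and every finite pattern of choices occurs. Section 4 shows that a second computation per arm raises the maximum number of reversals from one to exponentially many.

## 2 On the number of reversals

We use the model of Hay et al. (2012).

**Definition 1.** A **metalevel decision problem with independent actions** has arms $1,\dots,k$ and a cost $c>0$. Arm $i$ has a bounded random utility $U_i$ and a countable set $\mathcal E_i$ of discrete random variables, its **computations**. The families $\{U_i\}\cup\mathcal E_i$ are independent. A policy observes computations one at a time, paying $c$ for each. On stopping in **context** $\lambda$, it selects an arm of greatest posterior mean, or the known utility $\lambda$ if that is greater.

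All metalevel problems below are of this kind. An action is a computation or the decision $\bot$ to stop. Repeated samples of an arm are taken in a fixed order, so that "sample arm $i$" is one action.

Let $Q_\lambda(a)$ be the supremum of expected utility minus cost over policies whose first action is $a$, and let $V(\lambda)=\sup_aQ_\lambda(a)$. Both are convex, nondecreasing and 1-Lipschitz in $\lambda$, since expectations and suprema preserve these properties of $\lambda\mapsto\max(\lambda,x)$.

**Definition 2.** An action $a$ **wins by $\varepsilon$** at $\lambda$ if $Q_\lambda(a)\ge Q_\lambda(a')+\varepsilon$ for every other action $a'$. A problem has **$r$ reversals of margin $\varepsilon>0$** if there are contexts $\lambda_0<\dots<\lambda_r$ and computations $a_0,\dots,a_r$ such that $a_j$ wins by $\varepsilon$ at $\lambda_j$, and consecutive computations belong to different arms. It has **$r$ reversals** if this holds for some $\varepsilon>0$.

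Thus reversals cannot come from tie-breaking. Convexity forces a tradeoff between their number and their margin:

**Theorem 3.** *If a problem has $r$ reversals of margin $\varepsilon$ at contexts in an interval of length $w$, then $r\le\sqrt{w/(2\varepsilon)}$.*

*Proof.* Let $\sigma_j\in[0,1]$ be the right derivative of $Q_\lambda(a_j)$ at $\lambda_j$, and put $w_j=\lambda_j-\lambda_{j-1}$. A convex function lies above its supporting lines, so the margins at $\lambda_j$ and $\lambda_{j-1}$ give
$$\sigma_{j-1}w_j+\varepsilon\;\le\;V(\lambda_j)-V(\lambda_{j-1})\;\le\;\sigma_jw_j-\varepsilon.\tag{1}$$
Hence $(\sigma_j-\sigma_{j-1})w_j\ge2\varepsilon$. Taking square roots, summing over $j$ and applying the Cauchy–Schwarz inequality gives $r\sqrt{2\varepsilon}\le\sqrt w$. ∎

For finite problems we can instead count breakpoints, as in parametric optimization (e.g., Carstensen, 1983):

**Theorem 4.** *A problem with at most $N$ computations in total, each with at most $m$ outcomes, has fewer than $2(N+1)!\,m^N$ reversals.*

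*Proof.* The value of a state with $n$ computations remaining is convex and piecewise linear in $\lambda$. Let $p_n$ be the largest possible number of pieces. A sum or maximum of such functions has no more pieces than its arguments have in total. Thus $p_0\le2$ and $p_n\le2+nmp_{n-1}$, which gives $p_n\le2(n+1)!\,m^n$.

The action $a_{j-1}$ remains optimal near $\lambda_{j-1}$, so $\sigma_{j-1}$ is also the right derivative of $V$ there. By (1), $V$ has a breakpoint in each open interval $(\lambda_{j-1},\lambda_j)$. ∎

The example of Hay et al. has one computation per uncertain arm, and in that class it cannot be improved. This is a consequence of the known two-phase structure (Guha et al., 2008; Fu et al., 2023; Beyhaghi and Cai, 2023). We include a short proof.

**Theorem 5.** *A problem with at most one computation per arm has at most one reversal.*

*Proof.* Give each arm without a computation an uninformative one. After replacing $U_i$ by its posterior mean given its computation, we may assume that the computation reveals $U_i$.

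For a set $K$ of uninspected arms, let $V_K(\lambda)$ be the optimal value, and let $W_K(\lambda)$ be the optimal value when uninspected arms may not be selected. We claim that
$$V_K(\lambda)=\max\{V_K(-\infty),\,W_K(\lambda)\}.$$
The inequality $\ge$ is immediate, and stopping earns at most the right side. By induction on $|K|$ and monotonicity, inspecting $i$ earns
$$-c+\mathbb E\max\{V_{K\setminus i}(-\infty),\,W_{K\setminus i}(\lambda),\,W_{K\setminus i}(U_i)\}.$$
The first two entries are constants. If the second is larger, the expression is at most $W_K(\lambda)$. Otherwise it equals $-c+\mathbb EV_{K\setminus i}(U_i)\le V_K(-\infty)$. This proves the claim.

The contexts with $V(\lambda)=V(-\infty)$ form an initial segment of the line. On it, the first action of a fixed optimal policy for $\lambda=-\infty$ is optimal. Elsewhere $V=W$. By Weitzman (1979), $W$ is attained by a policy that either stops at once or first inspects an arm of greatest reservation value, the solution $x$ of $\mathbb E(U_i-x)^+=c$. That arm does not depend on $\lambda$. ∎

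## 3 Context effects in Bernoulli sampling

In **Bernoulli sampling**, arm $i$ has an unknown success rate $\Theta_i\in[0,1]$, which we take as its utility. Its computations are conditionally independent Bernoulli$(\Theta_i)$ samples. We use finitely supported priors, as in Example 3 of Hay et al.

It is convenient to minimize **loss**, defined as one minus the selected utility, plus the sampling cost. Selecting the context at once has loss $y=1-\lambda$. We first identify a class of problems that can be solved exactly.

**Definition 6.** Let $h=\max_i\mathbb E(1-\Theta_i)$. A Bernoulli sampling problem is **refutable** at $\lambda$ if

- every $\Theta_i$ lies in $[0,\lambda]\cup\{1\}$,
- $\sum_i\Pr(\Theta_i<1)\le1/4$, and
- $h<1-\lambda$ and $c\ge5h^2$.

In such a problem, a single failure shows that an arm is no better than the context. The arm can then be discarded: selecting it can be replaced by selecting the context, and its further samples by private randomness.

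Write $S_i(t)=\mathbb E\Theta_i^t$. Suppose we sample arm $i$ until it fails or succeeds $t$ times. In the latter case we select it, and in the former we continue with a policy of expected loss $z$. The expected loss is
$$L_{i,t}(z)=c\sum_{s<t}S_i(s)+S_i(t)-S_i(t+1)+(1-S_i(t))z.\tag{2}$$
Put $\ell_i(z)=\min_{t\ge0}L_{i,t}(z)$. This function is nondecreasing, has Lipschitz constant at most $\Pr(\Theta_i<1)$, and maps $[0,1]$ into $[0,h]$. The constant $L_{i,0}$ is the expected loss of selecting $i$ at once.

Interleaving the arms could in principle help, since the quality of the fallback affects how long an arm should be tested. The condition $c\ge5h^2$ rules this out:

**Theorem 7.** *In a problem refutable at $\lambda$, let $J(K)$ be the optimal expected loss when only the arms in $K$ and the context are available. Then $J(\emptyset)=y$, and for nonempty $K$,*
$$J(K)=\min_{i\in K}\ell_i\big(J(K\setminus i)\big).\tag{3}$$
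*A policy that begins by sampling $j\in K$ has expected loss at least $\min\{\ell_j(J(K\setminus j)),\,J(K)+c/4\}$.*

*Proof.* The policies behind (2) give $\le$ in (3), and in particular $J(K)\le h$.

Take a deterministic policy $\pi$ of finite expected loss, and follow the path on which every sample succeeds. This path has probability at least $3/4$, so it is finite. At its end all posterior means are at least $1-h>\lambda$, so $\pi$ selects an arm $i$. Let the path contain $t$ samples of $i$ and $u$ samples of other arms.

If $u=0$, the expected loss is at least $L_{i,t}(J(K\setminus i))$, and the first sample, if any, is from $i$. Both claims therefore follow if we show that $u\ge1$ forces an expected loss of at least $J(K)+c/4$. We may assume that the expected loss is below $h+c/4$. It is at least $\frac34c(t+1)$, so $ct\le4h/3$.

Define a policy $\pi'$ that samples $i$ until it fails or succeeds $t$ times, selecting $i$ in the latter case. After a failure, $\pi'$ runs $\pi$ from the beginning. It supplies the outcomes of arm $i$ at no cost, first from its record and then by simulation from their conditional law. If $\pi$ selects $i$, it selects the context instead.

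Couple the two policies to the same sequences of outcomes. Let $G$ be the event that the $u$ samples of other arms on the path above are all successes. Then $G$ is independent of arm $i$, and $\Pr(G^c)\le uh$. There are three cases.

- $G$ holds and the first $t$ outcomes of $i$ are successes. This has probability at least $3/4$, and $\pi'$ saves $cu$.
- $G$ holds and $i$ fails within $t$ samples. Then $\pi$ also samples $i$ up to that failure, so $\pi'$ does no worse.
- $G$ fails. Then the loss of $\pi'$ exceeds that of $\pi$ by at most $ct+1-\Theta_i$.

The expected saving is therefore at least $u(\frac34c-\frac73h^2)\ge c/4$. Randomization cannot improve on $J(K)$, so the expected loss of $\pi$ is at least $J(K)+c/4$. ∎

Equation (3) asks for the best order in which to compose the functions $\ell_i$, a type of problem studied by Kawase et al. (2018). Put $R_i=\ell_i(J(\{1,\dots,k\}\setminus i))$. By Theorem 7, sampling $i$ wins by $\varepsilon\in(0,c/4]$ whenever
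$$R_i+\varepsilon\le R_j\ \text{ for all }j\ne i,\qquad R_i+\varepsilon\le L_{j,0}\ \text{ for all }j.\tag{4}$$

Both constructions below use the same family of lines. For a prior with mass $g$ at $1$ and masses $v_l$ at points $1-d_l$, Equation (2) becomes
$$cgt+(1-g)z+c\sum_l\frac{v_l}{d_l}+\sum_lv_l(1-d_l)^t\Big(d_l-\frac c{d_l}-z\Big).\tag{5}$$
Take $0<p\le1/100$, $0<d\le1/2$ and $1/2\le g\le1-p$, and set
$$c=pd^2/10,\qquad\omega=-\ln(1-d),\qquad D=d-c/d.$$
For a constant $C\ge0$ and real $s$, define
$$\Lambda_s(z)=cgs+(1-g)z+C+pe^{-\omega s}(D-z).$$
For $z\in[0,d/2]$, the minimum over $s$ is attained at
$$s^*(z)=\frac1\omega\ln\frac{\omega p(D-z)}{cg}.$$
Since $\omega\ge d$ and $D-z\ge0.499d$, the argument of the logarithm exceeds $4$. Direct calculation gives
$$s^*(z)\ge\frac{\ln4}\omega,\qquad\frac{\mathrm ds^*}{\mathrm dz}\le-\frac1{\omega d},\qquad\Lambda_{s^*+x}(z)-\Lambda_{s^*}(z)=\frac{cg}\omega\big(e^{-\omega x}-1+\omega x\big).\tag{6}$$
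Moreover, every line $\Lambda_s$ with $|s-s^*(z)|\le1$ has slope at least $p-pe^\omega/4\ge p/2$.

### 3.1 Two arms with many reversals

The idea is to make $\ell_1$ and $\ell_2$ polygons that touch the same concave curve at alternating points, up to a negligible error.

**Theorem 8.** *For every sufficiently small $c$, there is a two-arm Bernoulli sampling problem with cost $c$ and three-point priors that has $\Omega(c^{-1/2})$ reversals of margin $\Omega(c^{3/2})$, at contexts in an interval of length $O(c^{1/2})$. These problems attain the bound of Theorem 3 up to an absolute constant factor.*

*Proof.* Let $p=1/100$, and define $d$ by $c=pd^2/10$. All asymptotics are as $d\to0$. Put
$$v_1=d_1=d^{2/3},\qquad g=1-p-v_1,\qquad v_2=v_1+p(1-e^{-\omega/2}),$$
and define $d_2$ by
$$\frac{v_2}{d_2}=1+\frac g2+\frac{p(1-e^{-\omega/2})}d.\tag{7}$$
The right side tends to $3/2$, so $d_2\sim\frac23d^{2/3}$. The priors are:

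| | mass at $1$ | mass at $1-d$ | remaining mass |
|---|---|---|---|
| $\Theta_1$ | $g$ | $p$ | $v_1$ at $1-d_1$ |
| $\Theta_2$ | $g$ | $pe^{-\omega/2}$ | $v_2$ at $1-d_2$ |

Here $h=pd+O(d^{4/3})$. For small $d$, the problem is therefore refutable whenever $y\in[d/4,d/2]$.

Take $C=c(p/d+1)$. Equations (5) and (7) give
$$L_{1,t}=\Lambda_t+\rho_{1,t},\qquad L_{2,t}=\Lambda_{t+1/2}+\rho_{2,t},$$
where $\rho_{i,t}(z)=v_i(1-d_i)^t(d_i-c/d_i-z)$. On $[0,d/2]$ these remainders are nonnegative. When $t\ge s^*(z)-1$, they are at most $\exp(-\Omega(d^{-1/3}))$.

Let $\ell(z)=\Lambda_{s^*(z)}(z)$ and $\Delta=cg\omega/8$, which is of order $d^3$. By (6), uniformly on $[0,d/2]$ we have $\ell_i\ge\ell\ge0$ and
$$\begin{aligned}\ell_1(z)&=\ell(z)+4\Delta\,\mathrm{dist}\big(s^*(z),\mathbb Z\big)^2+o(\Delta),\\ \ell_2(z)&=\ell(z)+4\Delta\,\mathrm{dist}\big(s^*(z),\mathbb Z+\tfrac12\big)^2+o(\Delta).\end{aligned}\tag{8}$$

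Fix $y\in[d/4,d/2]$ and put $z=\ell(y)\in[0,h]$. By (3), $R_1=\ell_1(\ell_2(y))$ and $R_2=\ell_2(\ell_1(y))$. Both inner values lie in $[z,z+\Delta+o(\Delta)]$, and both $\ell_i$ are nondecreasing and $2p$-Lipschitz. Hence
$$\ell_i(z)\le R_i\le\ell_i(z)+2p\Delta+o(\Delta).$$

If $s^*(z)\in\mathbb Z$, then (8) gives $R_1\le\ell(z)+2p\Delta+o(\Delta)$ and $R_2\ge\ell(z)+\Delta-o(\Delta)$. Also, since $s^*(z)\ge3/2$, Equation (6) gives
$$L_{j,0}\ge\Lambda_{s^*-1}(z)\ge\ell(z)+4\Delta.$$
By (4), sampling arm 1 wins by $\Delta/2$. In the same way, sampling arm 2 wins by $\Delta/2$ if $s^*(z)\in\mathbb Z+\frac12$.

The slope of $\ell$ is at least $p/2$. So, as $y$ traverses $[d/4,d/2]$, the quantity $s^*(\ell(y))$ moves continuously and monotonically through an interval of length at least $p/(8\omega)$. This yields at least $p/(4\omega)-2=\Omega(1/d)$ reversals. With $w=d/4$ and $\varepsilon=\Delta/2$, the bound of Theorem 3 is $O(1/d)$. ∎

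### 3.2 Arbitrary patterns

Larger supports let us adjust the moments of a prior separately. We can then prescribe which arm wins at each of a sequence of contexts, without any auxiliary arms.

**Theorem 9.** *For every $k\ge2$ there is $\gamma_k>0$ with the following property. For any sequence $i_0,\dots,i_r\in\{1,\dots,k\}$ and any $0<c\le\gamma_k/(r+1)^2$, there are a $k$-arm Bernoulli sampling problem with cost $c$ and finitely supported priors, and contexts $\lambda_0<\dots<\lambda_r$, such that sampling arm $i_j$ is the unique optimal first action at $\lambda_j$.*

*Proof.* Let $p=1/(100k)$ and $g=1-p$, and define $d$ by $c=pd^2/10$. Choose $\gamma_k$ small enough that
$$d\le\frac{(p/2)^{k-1}}{16(r+1)}.$$
Then $\omega\le2d$ and $c(r+1)\le1/4$.

Start by giving every arm the prior with mass $g$ at $1$ and mass $p$ at $1-d$. This problem is refutable for $y\in[d/4,d/2]$, with all the inequalities of Definition 6 strict. Its lines are $L_t=\Lambda_t$, with $C=cp/d$.

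Let $\ell=\min_tL_t$, and write $\ell^n$ for its $n$th iterate. The function $\ell$ maps $[0,d/2]$ into itself with slope at least $p/2$. By (6), as $y$ traverses $[d/4,d/2]$, the quantity $s^*(\ell^{k-1}(y))$ covers an interval of length at least $(p/2)^{k-1}/(4\omega)\ge2r+2$. We can therefore choose $y_0>\dots>y_r$ and integers $t_j=t_0+2j\ge1$ such that $t_j$ is the unique minimizer of $L_t(z_j)$, where $z_j=\ell^{k-1}(y_j)$. Set $\lambda_j=1-y_j$.

Fix an integer $T\ge\max(t_r,2/c)$. For any prior with mass at least $1/2$ at $1$, the lines with $t>T$ exceed $1$ on $[0,1]$ and can be ignored. Move a small positive mass from $1$ to each of $T+2$ distinct points of $[0,1-d]$. Call the new prior $P$, and redefine $L_t$, $\ell$ and $z_j$ using $P$. By continuity, if the moved mass is small enough, then $t_j$ is still the unique minimizer at $z_j$, the inequalities of Definition 6 are still strict, and $P([0,1))\le1/100$.

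Let $n_i(s)=1$ if $s=t_j+1$ for some $j$ with $i_j=i$, and let $n_i(s)=0$ otherwise. Since Vandermonde matrices are invertible, there is a signed measure $\nu_i$ on the $T+2$ points with
$$\int\theta^s\,\mathrm d\nu_i(\theta)=n_i(s)\qquad(0\le s\le T+1).$$
Its total mass is $n_i(0)=0$. For small $\xi>0$, therefore, $P+\xi\nu_i$ is a probability distribution. We take it as the prior of arm $i$, and for small $\xi$ the problem remains refutable.

By (2), for $t\le T$ we have $L_{i,t}=L_t+\xi e_{i,t}$, where
$$e_{i,t}(z)=c\sum_{s<t}n_i(s)+(1-z)n_i(t)-n_i(t+1).$$
Thus $|\ell_i-\ell|\le5\xi/4$ on $[0,1]$. The functions $\ell$ and $\ell_i$ are $\frac1{100}$-Lipschitz, so induction in (3) gives $|J(K)-\ell^{|K|}(y_j)|\le2\xi$ at context $\lambda_j$. Consequently
$$|R_i-\ell_i(z_j)|\le\xi/50.$$

For small $\xi$ the minimizing line at $z_j$ is unchanged, so $\ell_i(z_j)=\ell(z_j)+\xi e_{i,t_j}(z_j)$. By parity, $n_i(t_j)=0$. Hence $e_{i,t_j}(z_j)$ is at most $-3/4$ for $i=i_j$, and is nonnegative for every other $i$. It follows that $R_{i_j}+\xi/2\le R_i$ for $i\ne i_j$.

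Finally, as $\xi\to0$, each difference $L_{i,0}-R_{i_j}$ tends to $L_0-\ell(z_j)>0$. So (4) holds with $\varepsilon=\xi/2$ for all $j$ once $\xi$ is small enough. ∎

## 4 Context effects with two computations per arm

The examples of Section 3 take many samples of an arm. We now allow only two computations per arm and let the number of arms grow. The construction passes through a simpler problem.

**Definition 10.** An **acceptance problem** has finitely many independent, finitely valued **signals** $X_j$, prices $b_j>0$, and a payoff $P_\lambda(X)$ for $\lambda\in[0,1]$. A policy buys signals one at a time. It then accepts and receives $P_\lambda(X)$, or rejects and receives $0$. Let $A_\lambda(j)$ be the optimal net value when $X_j$ is bought first, and let $A_\lambda(\bot)=\max(0,\mathbb EP_\lambda)$.

A **positive product** is a function $\prod_jf_j(X_j)$ with every $f_j>0$. The payoff has **product form** if, for a constant $C_0$ and positive products $\Pi_0,\dots,\Pi_3$ not depending on $\lambda$,
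$$P_\lambda=C_0-(1-\lambda)\Pi_0-\Pi_1-\Pi_2-\Pi_3.$$

### 4.1 From acceptance to selection

Suppose one arm is far ahead but has a small chance of being worthless. Whether to check it depends on the expected value of the best replacement, and that expectation is an integral of products over the other arms. Checking the leader will correspond to accepting. An arm that may be selected unchecked also drives the hardness proof of Fu et al. (2023).

**Theorem 11.** *Let $m\ge5$. Take an acceptance problem with $k-1$ signals, each with at most $m-1$ values, and a payoff of product form. There is $\kappa>0$ such that, for all small $\xi>0$, there is a metalevel problem with $k$ arms, at most two computations per arm and at most $m$ outcomes per computation, with the following property. Each signal $j$ corresponds to a computation $E_j$ on its own arm, and for $\lambda\in[0,1]$,*
$$Q_\lambda(E_j)=3-3\xi+\xi\kappa A_\lambda(j)+O(\xi^2).$$
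*Every other action has value at most $3-3\xi+\xi\kappa A_\lambda(\bot)+O(\xi^2)$.*

*Proof.* Number the signals $1,\dots,k-1$ and write $\Pi_l=\prod_jf_{jl}(X_j)$. Choose positive numbers $\alpha_3,\alpha_2,\alpha_1,\alpha_0$, in that order, so that
$$\alpha_0f_{j0}<\alpha_1f_{j1}<\alpha_2f_{j2}<\alpha_3f_{j3}<1$$
pointwise for every $j$. Set $\kappa=\alpha_0^{k-1}$. Define levels $u_0=0$, $u_1=1$, and $u_{l+1}=u_l+\kappa/\alpha_l^{k-1}$ for $l=1,2,3$.

Let the pairs $(X_j,Y_j)$ be independent, with $Y_j\in\{u_0,\dots,u_4\}$ and
$$\Pr(Y_j\le u_l\mid X_j)=\alpha_lf_{jl}(X_j)\qquad(0\le l\le3).$$
For $M=\max(\lambda,Y_1,\dots,Y_{k-1})$ we obtain
$$\mathbb E[M\mid X]=u_4-\int_\lambda^{u_4}\prod_j\Pr(Y_j\le u\mid X_j)\,\mathrm du=C+\kappa P_\lambda(X),\tag{9}$$
where $C=u_4-\kappa C_0$. As $\alpha_0\to0$, we have $\kappa\to0$, $u_4\to1$ and $C\to1$. Fix $\alpha_0$ so that $u_4\le3/2\le2C$ and $\kappa b_j<C$ for all $j$.

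The metalevel problem has cost $c=\xi C$ and the following independent arms.

- Arm $j<k$ is *lucky* with probability $\xi(C-\kappa b_j)$, independently of $(X_j,Y_j)$. Its utility is $4$ if it is lucky and $Y_j$ otherwise. Computation $E_j$ reports "lucky" if it is, and reports $X_j$ otherwise. Computation $E_j'$ always reports $Y_j$.
- Arm $k$ is *broken* with probability $\xi$. Its utility is $0$ if it is broken and $3$ otherwise. Its only computation, the *check*, reveals this utility.

Fix a deterministic policy and condition on $(X,Y)$. Its *null run* is the run in which no arm is lucky or broken. For small $\xi$, this run ends by selecting arm $k$. Let $\mathcal J$ be the set of $j$ for which it performs $E_j$, let $N'$ be the number of computations $E_j'$ that it performs, and let $\chi$ indicate that it performs the check. The conditional expected cost is $\xi C(|\mathcal J|+N'+\chi)+O(\xi^2)$.

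The probability that two or more arms are lucky or broken is $O(\xi^2)$. Suppose exactly one is. If the null run omits the computation revealing this, the policy follows the null run and selects arm $k$. Otherwise it obtains utility at most $4$ in the lucky case, and at most $M$ in the broken case. The conditional expected net utility is therefore at most
$$3-3\xi+\xi\Big[\chi(M-C)-\kappa\sum_{j\in\mathcal J}b_j-CN'\Big]+O(\xi^2).\tag{10}$$
Equality holds for policies that perform all remaining computations after finding a lucky or broken arm. The error terms are uniform, since there are only $2k-1$ computations.

Any acceptance policy gives a metalevel policy of this last kind. Perform $E_j$ to buy $X_j$, check and then stop to accept, and stop to reject, switching to all remaining computations if a lucky or broken arm is found. Then $N'=0$, and by (9) the bracket in (10) has expectation $\kappa$ times the value of the acceptance policy. This proves the lower bound on $Q_\lambda(E_j)$.

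Conversely, cut the null run of any metalevel policy at its first action that is not one of the $E_j$. Accept if that action is the check, and reject otherwise. This defines an acceptance policy, since only signals have been observed up to the cut. The bracket does not decrease: the cut removes prices, and if it occurs at some $E_j'$, then $\chi(M-C)-CN'\le0$ because $M\le2C$. A first action $E_j$ becomes the purchase of $X_j$, and any other first action becomes an immediate decision. This proves both upper bounds. ∎

### 4.2 Exponentially many reversals

We next build an acceptance problem whose last decision compares $\lambda$ with a random threshold on a fine grid. Its first decision is whether to learn a small correction to that threshold. The correction is useful only when $\lambda$ is close to a possible value of the threshold, so its value oscillates with $\lambda$.

We encode a decision by a pair of queries and a random move by a query's outcome, as Conitzer and Sandholm (2003) do in a model with dependent observations. The order of the decisions is enforced by the standard interchange argument for testing components in series.

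**Theorem 12.** *Let $b,n\ge2$ be integers and $B=b^{n-2}$. There is an acceptance problem with $n+2$ signals, each with at most $b+1$ values, and a payoff of product form, whose unique optimal first action at $\lambda=0,\frac1{2B},\frac2{2B},\dots,1$ alternates between two signals.*

*Proof.* Arrange the signals in $n$ stages:
$$\Gamma_1=\{1,1'\},\qquad\Gamma_i=\{i\}\ \ (1<i<n),\qquad\Gamma_n=\{n,n'\}.$$
A signal in stage $i$ has price $\beta_i=(n+i)/(8n^2)$. Each signal *fails* with probability $\eta=1/(32n)$. Write $F_j$ for its failure indicator, and put $q=1-\eta$.

If it does not fail, signal $i$ with $1<i<n$ shows a uniform digit $x_i\in\{0,\dots,b-1\}$, and signal $1'$ shows a uniform sign $\sigma\in\{-1,1\}$. The digit or sign of a failed signal is taken to be $0$. The other three signals show only whether they failed.

*Step 1: fixing the order.* Consider first the payoff
$$H=1-2\sum_jF_j-\sum_{i=1}^n\prod_{j\in\Gamma_i}\frac{F_j}\eta.$$
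Call a policy *orderly* if it buys one signal from each stage in increasing order, rejects at the first failure, and accepts if there is none. We show that the orderly policies are exactly the optimal ones.

After a failure, $H\le-1$, so immediate rejection is uniquely optimal. In a state without failures, let $S=\{i_1<i_2<\cdots\}$ be the untouched stages, and let $u\le2$ count the two-signal stages not fully bought. We claim that the value of this state is
$$v(S,u)=q^{|S|}(1-2\eta u)-\sum_{l=1}^{|S|}q^{l-1}\beta_{i_l}.$$
This is at least $(1-n\eta)(1-4\eta)-1/4>0$, so it beats rejection. We check the other actions by induction on the number of unbought signals.

- Accepting earns $v(S,u)$ if $S$ is empty. Otherwise it earns at most $0$, because the product for an untouched stage has expectation $1$.
- Buying from the untouched stage $i_l$ earns
$$-\beta_{i_l}+q\,v(S\setminus i_l,u)=v(S,u)-\sum_{l'<l}(q^{l'-1}-q^{l'})(\beta_{i_l}-\beta_{i_{l'}}).$$
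This equals $v(S,u)$ for $l=1$ and is strictly smaller otherwise.
- Buying a second signal from stage $i$ earns $-\beta_i+q\,v(S,u-1)\le v(S,u)+2\eta-\beta_i<v(S,u)$.

This proves the claim, and shows that every departure from orderly behavior is strictly suboptimal.

*Step 2: breaking the ties.* Put $W_j=1+F_j/\eta$ and $\theta=1/(8B^2)$, and define
$$T=\frac1B\Big(\sum_{1<i<n}b^{i-2}x_i+\frac{1+\sigma}2\Big),\qquad P_\lambda=H+\delta\Big(W_n(\lambda-T)-\theta\frac{F_1}\eta\Big).$$
There are finitely many states. For small $\delta>0$, every action that was strictly suboptimal for $H$ remains so for all $\lambda\in[0,1]$. It therefore suffices to compare orderly policies. They all have the same net value under $H$, and they all accept with probability $q^n$.

At acceptance, $F_j/\eta$ has posterior mean $0$ if $j$ was bought and $1$ otherwise. Thus $W_n$ has posterior mean $1$ if the last purchase was $n$, and $2$ if it was $n'$. It is conditionally independent of $T$, whose posterior mean is
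$$T_1=\frac{N+1/2}B\quad\text{or}\quad T_{1'}=\frac{N+(1+\sigma)/2}B$$
according as the first purchase was $1$ or $1'$. Given acceptance, $N$ is uniform on $\{0,\dots,B-1\}$, and in the second case $\sigma$ is an independent uniform sign.

After a first purchase $j$, the best last purchase makes the posterior mean of $W_n(\lambda-T)$ equal to $(\lambda-T_j)+(\lambda-T_j)^+$. Since $\mathbb ET_1=\mathbb ET_{1'}$,
$$A_\lambda(1')-A_\lambda(1)=\delta q^n\Big(\mathbb E(\lambda-T_{1'})^+-\mathbb E(\lambda-T_1)^+-\theta\Big).\tag{11}$$
Here $T_1$ is the midpoint of the random cell $[N/B,(N+1)/B]$, and $T_{1'}$ is a random endpoint of that cell.

If $\lambda$ is a multiple of $1/B$, then $x\mapsto(\lambda-x)^+$ is affine on every cell, and (11) equals $-\delta q^n\theta$. If $\lambda$ is the midpoint of a cell, that cell alone contributes to the difference of expectations. Its contribution is $\frac1B\cdot\frac12\cdot\frac1{2B}=2\theta$, so (11) equals $+\delta q^n\theta$. This is the required alternation.

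*Step 3: obtaining product form.* A sufficiently small uniform change in the payoff preserves these finitely many strict preferences. So it suffices to approximate $P_\lambda$ by payoffs of product form.

Call a function *additive* if it is a sum of functions of single signals. Substituting $F_j/\eta=W_j-1$ gives
$$P_\lambda=f-(1-\lambda)\delta W_n-W_1W_{1'}-W_n\tilde f,$$
where $f$ is additive and independent of $\lambda$, and $\tilde f=W_{n'}+\delta T$ is also additive. The terms $\delta W_n$ and $W_1W_{1'}$ are already positive products, and so is the exponential of any additive function.

For small $\gamma>0$, replace $-W_n\tilde f$ by $W_n/\gamma-W_ne^{\gamma\tilde f}/\gamma$, and absorb $W_n/\gamma$ into $f$. With $\gamma$ fixed, replace the new $f$ by $(1-e^{-\gamma'f})/\gamma'$ for small $\gamma'>0$. The resulting payoff has product form, and both errors can be made arbitrarily small. ∎

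Combining the two constructions with the upper bound gives:

**Corollary 13.** *Let $r(k,m)$ be the largest number of reversals in a problem with $k$ independent arms, at most two computations per arm, and at most $m$ outcomes per computation. For $k,m\ge5$,*
$$2(m-2)^{k-5}\;\le\;r(k,m)\;<\;2(2k+1)!\,m^{2k}.$$
*In particular, $r(k,m)=m^{\Theta(k)}$ for $m\ge k\ge6$. The lower bound holds with utilities and contexts in $[0,1]$.*

*Proof.* Apply Theorem 12 with $b=m-2$ and $n=k-3$, and then Theorem 11. For small $\xi$, the unique optimal action alternates between $E_1$ and $E_{1'}$ at $2B+1$ increasing contexts, where $B=(m-2)^{k-5}$. These computations belong to different arms. Dividing utilities, contexts and cost by $4$ gives the stated range. The upper bound is Theorem 4 with $N=2k$, and it is at most $2m^{6k}$ when $m\ge k$. ∎

## 5 Conclusion

The decision whether to compute depends on the context through a single interval. The decision what to compute has no such description, even for independent Bernoulli arms with finitely supported priors: it can follow any prescribed finite pattern. A second computation per arm is enough to replace a single reversal by exponentially many.

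These results concern exact optimality. Theorem 3 shows that many reversals in a bounded range must have a small common margin, so the examples do not rule out simple policies that are nearly optimal.

Several questions remain. Our Bernoulli priors are specially constructed, and we do not know whether beta priors allow an unbounded number of reversals. We also do not know whether a single Bernoulli problem can have infinitely many. Finally, for fixed $m\ge5$, Corollary 13 leaves a gap between $2^{\Omega(k)}$ and $2^{O(k\log k)}$.
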